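# Inferring Graphs from Voter Cascades: Tight Bounds for All Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many runs of the voter model are needed to recover an arbitrary connected graph. For $m$ nodes, maximum degree $3\le s\le\sqrt m$ and cascades observed for $T$ steps, the answer is
$$\frac{s^2\log m}{\min\{T,\ \log s\cdot\log(2+\log_s\min\{T,m\})\}}.$$
A polynomial-time algorithm attains this bound, with no restricted eigenvalue, mixing or randomness assumption on the graph. For bounded degree and unlimited observation time, the answer is $\Theta(\log m/\log\log m)$, even if the initial colors can be chosen adaptively. This answers negatively a question of Du, Ha and Solé-Pi, who asked whether a constant number of cascades suffices.

## 1 Introduction

A process spreading over a graph carries information about the edges it uses. The *Network Inference problem* asks how many runs of the process, or *cascades*, are needed to identify these edges. In an epidemic, each node is infected at most once. In the voter model, nodes repeatedly copy the color of a random neighbor, so one long cascade might replace many short ones.

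More precisely, $N$ voter cascades of length $T$ give $NT$ measurements at each node. Pouget-Abadie and Horel (2015) showed that a node's $s$ parents among $m$ nodes can be recovered from a number of measurements logarithmic in $m$, under a restricted eigenvalue condition. But the voter model drives neighbors towards agreement, and a measurement taken when they agree says little about which one was copied. The question is how much a long cascade is actually worth.

Du, Ha and Solé-Pi (2025) answered it for directed Erdős–Rényi graphs of polynomially large degree, where a cascade is worth $\Theta(\min\{T,m\})$ independent measurements. They left general graphs open. In particular, they asked whether every connected graph of bounded degree can be recovered from $O(1)$ infinitely long cascades, as their simulations suggested.

We show that the worst-case worth of a cascade is $\Theta(W)$, where
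$$L=\log_2\Big(2+\frac{\log\min\{T,m\}}{\log s}\Big),\qquad W=\min\{T,\ L\log s\}.\tag{1}$$
Our contributions are as follows.

- We give a polynomial-time algorithm which recovers every connected graph of maximum degree $s$ from $O(s^2\log m/W)$ cascades.
- We prove a matching lower bound for all $T$ and all $3\le s\le\sqrt m$. Some graphs of maximum degree 3 need $\Omega(\log m/\log\log m)$ cascades, however long they run.
- We show that, for bounded degree, choosing the initial colors adaptively saves only a constant factor. Both papers above ask about the value of adaptivity.
- We show that the same algorithm recovers every regular expander of bounded degree from one cascade.

Section 2 describes the model and the algorithm. Section 3 gives the upper bounds and Section 4 the lower bound. The remaining proofs are in the Appendix.

**Related Work.** Recovery guarantees for epidemic cascades were obtained by Netrapalli and Sanghavi (2012), Abrahao et al. (2013) and Daneshmand et al. (2014). For the voter model, Vojnovic and Zhou (2022) bound the estimation error in terms of the smallest eigenvalue of a correlation matrix of the process. The closest work is that of Du et al. (2025). For arbitrary graphs they observe that $O(s^2\log m)$ cascades of length one suffice, which is the case $T=1$ of our upper bound.

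Several of our tools are borrowed. Correlating two residuals is the idea behind debiased regression (Zhang and Zhang, 2014), its online version (Deshpande et al., 2019) and the test of Shah and Peters (2020). We compute the residuals by defensive forecasting (Vovk et al., 2005), with the product weights of Cesa-Bianchi et al. (2007). We also use the duality with coalescing random walks (Holley and Liggett, 1975), and hitting times as potentials for meeting times (Coppersmith et al., 1993).

## 2 Model

### 2.1 Voter Cascades

Let $\mathcal G=(V,E)$ be a simple connected undirected graph with $m$ nodes and degrees $d_v\le s$, where $3\le s\le m$. Each node is blue (1) or red (0), and $X^t$ is the vector of colors at time $t$. The initial colors are independent fair bits. At each step, every node $v$ independently chooses a node $u$ with probability $\Theta_{u,v}$ and takes its previous color. Unless stated otherwise, $\Theta_{u,v}=1/d_v$ for each neighbor $u$ of $v$. We observe $N$ independent cascades $(X^0,\dots,X^T)$, with $1\le T\le\infty$.

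Write $P(v,u)=\Theta_{u,v}$. Following the choices backwards from node $v$ at time $t$ gives its *ancestral line*. This is a random walk with kernel $P$ along which the color is constant. Two lines move independently until they occupy the same node at the same time, and then they merge.

The letters $c,C$ denote positive absolute constants which may change from line to line. Logarithms are natural unless a base is shown.

### 2.2 Activity

Let $p_v^t=(PX^{t-1})_v$ for $t\ge1$, and $p_v^0=1/2$. With $\varphi(p)=p(1-p)$, put
$$e_v^t=X_v^t-p_v^t,\qquad a_v^t=\varphi(p_v^t).$$
Thus $a_v^t$ is the conditional variance of $X_v^t$. If $\xi$ has independent Bernoulli entries and $\nu$ is a probability vector, then
$$\mathbb E\,\varphi(\nu\cdot\xi)\ge(1-\|\nu\|_\infty)\,\varphi(\nu\cdot\mathbb E\xi).\tag{2}$$
Indeed, the left side is $\varphi(\nu\cdot\mathbb E\xi)-\sum_x\nu_x^2\varphi(\mathbb E\xi_x)$, and $\varphi$ is concave.

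For the upper bounds we discard all observations after time $m$, so we assume $T\le m$. A *round* is a pair $(X^t,X^{t+1})$ with $0\le t<T$. A sum without an index runs over all $NT$ rounds, one cascade after another. The *activity* of $u$ is $A_u=\sum a_u^t$.

### 2.3 The Algorithm

We use the following deterministic form of defensive forecasting.

**Lemma 1.** *Fix $0<\eta\le1/2$. In each round a forecaster receives affine functions $f_1,\dots,f_k:[0,1]\to[-1,1]$, announces $q\in[0,1]$, and then sees $y\in\{0,1\}$. With $O(k)$ arithmetic operations per round, it can ensure that for every $i$,*
$$\Big|\sum(y-q)f_i(q)\Big|\le\eta\sum(y-q)^2f_i(q)^2+\frac{\log 2k}{\eta}.$$

Put $\Lambda=20\log m$. A *test* of the ordered pair $(u,v)$, $u\ne v$, has two parameters $\eta$ and $\omega$. It runs two such forecasters through all the rounds. In each round:

1. The first forecaster has parameter $\eta_0=1/(8\sqrt s)$ and functions $f_x(b)=X_x^t-b$ for $x\ne u$. It announces a forecast $b$ of $X_v^{t+1}$.
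2. The round gets the weight $w=\omega/(\varphi(b)+\omega)$.
3. The second forecaster has parameter $\eta$, the constant functions $f_x=w(X_x^t-b)$ for $x\ne u$, and $f_u(q)=w(q-b)$. It announces a forecast $q$ of $X_u^t$.
4. We record $z=w(X_u^t-q)(X_v^{t+1}-b)$.

The test *flags* $(u,v)$ if
$$\sum z>4\Big(\eta\sum z^2+\Lambda/\eta\Big).$$
The algorithm runs the tests with $\omega\in\{1,s^{-1/10}\}$ and with every power of two $\eta\in[1/(160s),1/2]$. It outputs the edge $uv$ if $(u,v)$ or $(v,u)$ is flagged. It uses $O(NTm^3\log s)$ arithmetic operations.

## 3 Results

### 3.1 Main Theorem

**Theorem 1.** *If $N\ge Cs^2\log m/W$, then for every connected graph $\mathcal G$ of maximum degree at most $s$, the algorithm outputs $\mathcal G$ with probability at least $1-1/m$.*

The proof has three ingredients. The first replaces the restricted eigenvalue condition by lower bounds on scalar quantities. Define
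$$I_{uv}=\sum\frac{a_u^t+(e_u^t)^2}{a_v^{t+1}+2s^{-1/10}}.$$
This counts the randomness of $u$ more heavily when $v$ is nearly predictable.

**Proposition 1.** *There are absolute constants $C_1,C_2$ such that, for arbitrary voter weights $\Theta$, the following holds with probability at least $1-1/(2m)$. For all $u\ne v$, with $\theta=\Theta_{u,v}$:*

1. *If $\theta=0$, then $(u,v)$ is not flagged.*
2. *If $\theta\ge1/s$ and $\theta^2A_u\ge C_1\Lambda$, then $(u,v)$ is flagged.*
3. *If $s\ge4$, $1/s\le\theta\le s^{-1/2}$, $A_v\le C_1s^2\Lambda$ and $I_{uv}\ge C_2s^2\Lambda$, then $(u,v)$ is flagged.*

The second ingredient says that connectivity alone keeps supplying randomness. Put $\kappa=10^{-3}$ and $\ell=\min\{T,\lceil\log s\rceil\}$. Node $u$ has a *surprise* at time $t$ if $|e_u^t|\ge\kappa$.

**Proposition 2.** *Let $d_u\ge2$. With probability at least $1-2e^{-cNL}$, node $u$ has at least $cNL$ surprises, at times $t$ for which the intervals $[t,t+\ell)$ lie in $[0,T)$ and are disjoint within each cascade.*

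The third shows that each surprise is followed by $\Omega(\ell)$ units of information. Either the variances at $u$ and $v$ stay large for a while, or they fall quickly and their ratios are large.

**Lemma 2.** *Let $s\ge s_0:=\kappa^{-40}$. If $u$ has a surprise at time $t\le T-\ell$, then the rounds in $[t,t+\ell)$ contribute at least $c\ell$ to $I_{uv}+I_{vu}$, for every $v\ne u$.*

*Proof of Theorem 1.* We have $W\le\ell L$ and $\ell\le s$. Hence $NL\ell\ge C_*s^2\Lambda$ and $NL\ge C_*s\Lambda$, for a constant $C_*$ as large as we wish. With probability at least $1-1/m$, Propositions 1 and 2 hold at all relevant nodes, and so does the bound $A_u\ge\frac12\sum(e_u^t)^2-2\Lambda$ given by (4) in the Appendix. No false edge is then output.

Let $uv$ be an edge with $d_u\ge d_v$. By connectivity $d_u\ge2$, so $A_u\ge cNL\ge cC_*s\Lambda$. If $d_v<\sqrt s$ or $s<s_0$, then $d_v^2\le s_0s$, and part 2 of Proposition 1 flags $(u,v)$.

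Otherwise, both $\Theta_{u,v}$ and $\Theta_{v,u}$ lie in $[1/s,s^{-1/2}]$. If $A_u$ or $A_v$ exceeds $C_1s^2\Lambda$, part 2 applies in one direction. If neither does, Lemma 2 gives $I_{uv}+I_{vu}\ge cNL\ell\ge2C_2s^2\Lambda$, and part 3 applies in one direction. ∎

### 3.2 Rapidly Mixing Graphs

On favorable graphs, the same algorithm gets much more from each cascade.

**Proposition 3.** *Let $\Theta$ be voter weights, possibly directed, whose nonzero entries are at least $1/s$. Suppose $P$ has a stationary law $\mu$ with $\|\mu\|_2^2\le B/m$. Suppose also that for some integer $r\ge1$ and all $u$,*
$$\|P^r(u,\cdot)-\mu\|_{\rm TV}\le\frac18,\qquad\prod_{i=1}^r\big(1-\|P^i(u,\cdot)\|_\infty\big)\ge\frac1B.$$
*There is a constant $C_B$ such that, if $m\ge C_B$ and $N\min\{T,m\}\ge C_B(s^2+r)\log m$, then with probability at least $0.9$ the flagged pairs are exactly the pairs $u\ne v$ with $\Theta_{u,v}>0$.*

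The random graphs of Du et al. (2025) have $r,B=O(1)$, so we recover their sufficient condition. A regular graph whose nontrivial eigenvalues of $P$ are bounded away from $\pm1$ has $B=O(1)$ and $r=O(\log m)$. If its degree is bounded, one cascade of length $O(\log^2m)$ suffices.

## 4 A Lower Bound

**Theorem 2.** *Let $m\ge C$, $3\le s\le\sqrt m$ and $1\le T\le\infty$. Any estimator which recovers every connected graph of maximum degree at most $s$ with probability at least $1/2$ needs*
$$N\ge c\,s^2\log m/W.$$
*If it may choose each initial coloring after seeing the earlier cascades, it still needs $N\ge c\,s^2\log m/(s+W)$.*

**Corollary 1.** *For fixed $s\ge3$ and all $T\ge3$, the optimal number of cascades is $\Theta(\log m/\log\log\min\{T,m\})$, whether the initial colors are random or adaptively chosen.*

The idea is as follows. A binary tree with $R$ nodes settles in about $R\log R$ steps. A path of length $R$ shields it from the outside for about $R^2$ steps. At the far end of the path we can therefore place a tree with $R^{3/2}$ nodes, which settles before its colors arrive. Iterating gives doubly exponential scales, each of which sends only a bounded number of color changes inwards on average.

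**The construction.** Put $n=s-1$. A *gadget* has three *hubs* $u,v,h$, nodes $\alpha_i,\beta_i$ for $1\le i\le n$, and edges
$$u\alpha_i,\qquad h\alpha_i,\qquad\alpha_i\beta_i,\qquad\beta_iv.$$
It may also contain the *optional edge* $uv$. It is bipartite, with sides $\{u,h,\beta_1,\dots,\beta_n\}$ and $\{v,\alpha_1,\dots,\alpha_n\}$.

A *bush at $z$* is a binary tree whose root is joined to $z$ by one edge, and in which the two subtrees of each node differ in size by at most one.

Let $R=\lfloor m^{2/3}\rfloor$, $R_0=s$ and $R_{k+1}=\min\{\lceil R_k^{3/2}\rceil,R\}$. Let $K$ be the smallest index with $R_{K-1}=R$. Note that $\sum_{j\le k}R_j\le CR_k$ for $k<K$. Put $z_k=\sum_{j<k}R_j$. An *arm* consists of:

- a path $0,1,\dots,z_K$, called its *spine*;
- a gadget whose hub $h$ is the spine node $0$;
- a bush with $R_k$ nodes at $z_k$, for each $1\le k<K$.

Let $b$ be the power of two in $(m^{1/12}/2,m^{1/12}]$. Identify the ends $z_K$ of $b$ arms with the leaves of a complete binary tree with root $o$. This uses $O(m^{3/4})$ nodes and edges. Put all remaining nodes in a bush at $o$.

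Let $\mathcal G_*$ contain every optional edge, and let $\mathcal G_i$ contain all but that of arm $i$. These graphs are connected and bipartite, with maximum degree at most $s$. Their key property is the following.

**Proposition 4.** *In $\mathcal G_i$, start two independent random walks on the same side of gadget $i$. Their meeting time $\tau$ satisfies $\mathbb E\min\{\tau,T\}\le CL$.*

By duality, this limits what a cascade can reveal about the optional edge.

**Lemma 3.** *Let $\mathbb P_i$ and $\mathbb P_*$ be the laws of one cascade on $\mathcal G_i$ and $\mathcal G_*$. Then $\mathrm{KL}(\mathbb P_i\|\mathbb P_*)\le CW/s^2$. From any fixed initial coloring, the divergence is at most $C(s+W)/s^2$.*

*Proof of Theorem 2.* Draw $i$ uniformly. Let $D$ be the relevant bound of Lemma 3. By the chain rule, which also covers adaptive choices, the divergence for $N$ cascades is at most $ND$. Fano's inequality, with the law under $\mathcal G_*$ as reference measure, bounds the probability of identifying $i$ by $(ND+\log2)/\log b$. Finally, $\log b\ge c\log m$. ∎

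## 5 Future Work

For growing $s$, our bounds leave the value of adaptivity open within a factor $1+s/W$. It would also be useful to extend Theorem 1 to unequal edge weights. Proposition 1 already allows them, but our proof of Proposition 2 uses uniform choices. Finally, Proposition 3 and Theorem 2 describe two extremes, and one would like a graph parameter which gives the number of cascades needed for each individual graph.

## 6 Appendix

### 6.1 Proofs for the Algorithm

*Proof of Lemma 1.* Keep the $2k$ products $\Pi_i^\pm=\prod(1\pm\eta(y-q)f_i(q))$ over past rounds. In the current round their sum changes by $\eta(y-q)g(q)$, where $g=\sum_i(\Pi_i^+-\Pi_i^-)f_i$ is affine. Announce a root of $g$ in $[0,1]$ if there is one. Otherwise announce $1$ if $g>0$ and $0$ if $g<0$. The sum never increases, so each product stays at most $2k$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

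We need two standard inequalities. For martingale differences $|\xi|\le1$ and fixed $\eta\in(0,1]$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum\xi\Big|\le\eta\sum\mathbb E[\xi^2\mid\text{past}]+\Lambda/\eta.\tag{3}$$
For adapted variables $y\in[0,1]$ with conditional means $\bar y$, the case $\eta=1/2$ gives
$$\sum y\le2\sum\bar y+4\Lambda,\qquad\sum\bar y\le2\sum y+4\Lambda.\tag{4}$$

*Proof of Proposition 1.* Fix a test. Reveal the colors in order of time, with $X_u^t$ last among those of time $t$. Just before $X_u^t$ is revealed, $b,w,q$ are known and $X_u^t$ is Bernoulli with mean $p_u^t$. We apply (3) or (4) at most ten times per test. All these applications hold together with probability at least $1-1/(2m)$, and the rest of the argument is deterministic.

Write $r=X_u^t-q$ and
$$S=\sum wr^2,\qquad Q=\sum_x\Theta_{x,v}\sum w^2r^2(X_x^t-b)^2.$$
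Then $Q$ is the sum of the conditional means of $z^2$, given the colors up to time $t$. Multiply the identity
$$X_v^{t+1}-b=e_v^{t+1}+\sum_{x\ne u}\Theta_{x,v}(X_x^t-b)+\theta(q-b)+\theta r$$
by $wr$ and sum over the rounds. By (3), the first term contributes at most $\eta Q+\Lambda/\eta$ in absolute value. By Lemma 1, the next two together contribute at most $\eta Q+\eta\theta S+\Lambda/\eta$. Thus
$$\Big|\sum z-\theta S\Big|\le2\eta Q+\eta\theta S+2\Lambda/\eta.\tag{5}$$

*Part 1.* By (4), $Q\le2\sum z^2+4\Lambda$. If $\theta=0$, then (5) and $\eta\le1/2$ give $\sum z\le4\eta\sum z^2+4\Lambda/\eta$.

*Part 2.* Using (5) and $\sum z^2\le2Q+4\Lambda$, we see that the test flags $(u,v)$ whenever
$$\theta S>20(\eta Q+\Lambda/\eta).\tag{6}$$
Take $\omega=1$ and $\eta\in(\theta/80,\theta/40]$. Since $Q\le S$, (6) holds once $\theta^2S>3200\Lambda$. Here $w\ge4/5$, and the conditional mean of $r^2$ is at least $a_u^t$. Hence (4) gives $S\ge\frac25A_u-2\Lambda$, which suffices for large $C_1$.

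*Part 3.* We first bound the error of the first forecaster. Write $y=X_v^{t+1}$, $p=p_v^{t+1}$, $\mathcal E=\sum(p-b)^2$ and
$$p'=\frac1{1-\theta}\sum_{x\ne u}\Theta_{x,v}X_x^t.$$
Since $a_v^T\le1/4=a_v^0$, we have $\sum a_v^{t+1}\le A_v$. Conditioning on whether $v$ copies $u$ gives $a_v^{t+1}\ge\theta(1-\theta)(X_u^t-p')^2$. Since $p-p'=\theta(X_u^t-p')$ and $\theta\le1/2$, it follows that $\sum(p-p')^2\le2\theta A_v$.

Averaging Lemma 1 over $x\ne u$ and then using (4) gives
$$\sum(y-b)(p'-b)\le\eta_0\sum(y-b)^2+\frac{\Lambda}{\eta_0}\le\eta_0(2A_v+2\mathcal E+4\Lambda)+\frac\Lambda{\eta_0}.$$
The left side equals
$$\sum e_v^{t+1}(p'-b)+\frac12\sum\big[(p-b)^2+(p'-b)^2-(p-p')^2\big].$$
By (3) with parameter $1$, the first sum is at least $-\frac14\sum(p'-b)^2-\Lambda$. So the left side is at least $\mathcal E/2-\theta A_v-\Lambda$. As $\eta_0=1/(8\sqrt s)$, our hypotheses give $\mathcal E\le Cs^{3/2}\Lambda$.

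Now take $\omega=s^{-1/10}$. The number $n_{\rm bad}$ of rounds with $|p-b|>\omega$ is at most $Cs^{1.7}\Lambda$. In every other round,
$$\mathbb E[(y-b)^2\mid\text{past}]=\varphi(b)+(p-b)(1-2b)\le\varphi(b)+\omega,\qquad w\ge\frac{\omega}{a_v^{t+1}+2\omega}.$$
The first inequality gives $Q\le\omega S+n_{\rm bad}$. The second, with two uses of (4), gives
$$\omega I_{uv}\le\sum w\big(a_u^t+(e_u^t)^2\big)+n_{\rm bad}\le6S+16\Lambda+n_{\rm bad}.$$
For large $C_2$ we obtain $S\ge C_2s^{1.9}\Lambda/12$, and then $Q\le2\omega S$. Choose $\eta\in(s^{-0.9}/160,s^{-0.9}/80]$. The right side of (6) is at most $S/(2s)+3200s^{0.9}\Lambda$, which is less than $S/s\le\theta S$. ∎

*Proof of Lemma 2.* Let $\omega=s^{-1/10}\le\kappa^4$. Put $x_0=(e_u^t)^2\ge\kappa^2$, and let $x_1,x_2,x_3,\dots$ be $a_v^{t+1},a_u^{t+2},a_v^{t+3},\dots$. The contribution is at least $\sum_{i<\ell}x_i/(x_{i+1}+2\omega)$.

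Let $k$ be the first index in $[1,\ell]$ with $x_k<\omega$, or $k=\ell$ if there is none. Replace $x_k$ by $\max\{x_k,\omega\}$. By the AM–GM inequality, the contribution is at least
$$\frac13\sum_{i<k}\frac{x_i}{x_{i+1}}\ge\frac k3\Big(\frac{x_0}{x_k}\Big)^{1/k}.$$
If $x_k=\omega$, this is at least $\frac13\log(\kappa^2/\omega)\ge\frac1{60}\log s$. Otherwise $k=\ell$, and it is at least $\kappa^2\ell/3$. ∎

### 6.2 Proofs of Propositions 2 and 3

For Proposition 2, we show that $u$ changes color across many scales, and that a change is often accompanied by a surprise. The second point needs care, because all neighbors of $u$ might change color together. We begin with a standard estimate, following Aldous and Fill (2002, Chapter 6).

**Lemma 4.** *For $n\le m$ and all $x,y$, we have $P^n(x,y)\le4s/\sqrt{n+1}$.*

*Proof.* For $t<m^2$ let $g(y)=\sum_{i\le t}P^i(y,x)$. By reversibility, $\sum_yd_yg(y)=d_x(t+1)$. So $U=\{y:g(y)>g(x)/2\}$ has at most $2d_x(t+1)/g(x)$ nodes.

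If $U\ne V$, the effective resistance from $x$ to $V\setminus U$ is at most $|U|$. The walk from $x$ then visits $x$ at most $d_x|U|$ times in expectation before leaving $U$, so $g(x)\le d_x|U|+g(x)/2$. If $U=V$, then $g(x)\le2d_x(t+1)/m$. In both cases $g(x)\le2d_x\sqrt{t+1}$.

Since $P^{2i}(x,x)$ is nonincreasing in $i$, we get $P^{2i}(x,x)/d_x\le\sqrt{8/(i+1)}$. By Cauchy–Schwarz,
$$\big(P^{i+k}(x,y)/d_y\big)^2\le\big(P^{2i}(x,x)/d_x\big)\big(P^{2k}(y,y)/d_y\big).$$
Take $i=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$. ∎

Fix $u$ with $d_u\ge2$. Let $Y$ be a random walk from $u$, and let $\nu_i$ be the law of $Y_i$.

**Lemma 5.** *There is an integer $0\le j\le s$ such that:*

*(a) for every fixed sequence of nodes $(\gamma_i)$, $\ \mathbb P(Y_i=\gamma_i\text{ for some }2\le i\le j+1)\le1/4$;*

*(b) for every $U\subseteq V$, $\ \nu_{j+2}(U)\le7/8+\sqrt{8\nu_j(U)}$.*

*Proof.* Say that $Y$ *backtracks* at step $i\ge2$ if $Y_i=Y_{i-2}$. Given the past, this has probability $1/d_{Y_{i-1}}\ge1/s$. Let $j\ge0$ be minimal such that a backtrack occurs by step $j+2$ with probability at least $1/8$. Then $j\le s$.

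(a) A backtrack occurs by step $j+1$ with probability less than $1/8$. As long as none has occurred, step $i$ is no more likely to hit $\gamma_i$ than to backtrack. Summing over $i$, the probability of a hit with no earlier backtrack is also less than $1/8$.

(b) Let $\xi_l=P^2(Y_l,Y_l)\mathbf 1\{\text{no backtrack by step }l\}$ and $\Xi=\sum_{l=0}^j\xi_l$. Then $\xi_l$ is the conditional probability, given $Y_0,\dots,Y_l$, of the event that there is no backtrack by step $l$ and $Y_{l+2}=Y_l$. This event puts the first backtrack at step $l+1$ or $l+2$, so it occurs for at most two values of $l$. Hence $\mathbb E[\sum_{l'\ge l}\xi_{l'}\mid Y_0,\dots,Y_l]\le2$, and $\mathbb E\,\Xi^2\le4\,\mathbb E\,\Xi\le8$. By the Markov property,
$$\mathbb P(\text{backtrack by step }j+2,\ Y_{j+2}\in U)\le\sum_{l=0}^j\mathbb E\big[\xi_lP^{j-l}(Y_l,U)\big]=\mathbb E\big[\Xi\,\mathbf 1\{Y_j\in U\}\big].$$
Apply Cauchy–Schwarz and add the probability of no backtrack. ∎

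**Lemma 6.** *Let $s\le t'<t''$ be even times. Conditionally on any history up to time $t'-s$,*
$$\mathbb P(X_u^{t'}\ne X_u^{t''})\le C\,\mathbb P(u\text{ has a surprise in }[t',t''])+2\kappa.$$

*Proof.* We reveal colors gradually and track $Z=\mathbb P(X_u^t=1\mid\text{revealed colors})$ for a moving target time $t$. Start with $t=t'$ and all colors up to time $t'-j$ revealed. Then repeat the following while $t<t''$: increase $t$ by two, and reveal the entries of $X^{t-j-1}$ and then of $X^{t-j}$, one at a time. Call $Z$ *low* if $Z<\kappa$, *high* if $Z>1-\kappa$, and *intermediate* otherwise.

*Jumps between low and high.* Increasing the target changes $Z$ from $\nu_j(U)$ to $\nu_{j+2}(U)$, where $U$ is the latest revealed blue set. By Lemma 5(b), applied to $U$ and its complement, this cannot cause such a jump. Revealing $X_x^{t-i}$ changes $Z$ by at most $\nu_i(x)$. This is at most $1/2$ for $1\le i\le j+1$, by $d_u\ge2$ and Lemma 5(a). So a jump can occur only when $j=0$ and $X_u^t$ itself is revealed, in which case it is a surprise.

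*Intermediate values.* Suppose $Z$ is intermediate, and condition on the revealed colors. Let $y$ be the conditional mean of $X_u^t$ given, in addition, all colors up to time $t-2$. By (2), $\mathbb E(e_u^t)^2=\mathbb E\varphi(p_u^t)\ge\frac12\mathbb E\varphi(y)$. We claim that $\mathbb E\varphi(y)\ge\kappa/4$.

If $X^{t-2}$ is fully revealed, then $y=Z$ and the claim holds. Otherwise $y=\nu_2\cdot X^{t-2}$. Then $\mathbb E\varphi(y)$ is the probability that two independent samples from $\nu_2$ are respectively blue and red at time $t-2$.

To bound this, run independent walks $Y,Y'$ from $u$ backwards from time $t$. Each reads the first revealed color it meets, which is blue with probability $Z$. From step 2 on, they can be coupled with the ancestral lines of the two samples until they coincide at an unrevealed entry. This can happen only at a step in $[2,j+1]$. By symmetry assume $Z\le1/2$. Conditioning on $Y$ and applying Lemma 5(a) to $Y'$ gives $\mathbb E\varphi(y)\ge Z(1-Z-\frac14)\ge\kappa/4$.

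Hence, at the first intermediate value, a surprise at the current target has conditional probability at least $\kappa/8-\kappa^2\ge\kappa/10$.

*Conclusion.* If there is no jump and no intermediate value, then $Z$ is always low or always high. In that case $X_u^{t'}\ne X_u^{t''}$ requires one of these two colors to contradict the corresponding first or last value of $Z$. This has probability at most $2\kappa$. ∎

*Proof of Proposition 2.* If $T<2(2s)^{216}$, then $L\le C$, and the surprises at time $0$ suffice. Otherwise let $k\ge1$ be maximal with $2(2s)^{216^k}\le T$. Then $k\ge cL$. Put $t_i=(2s)^{6^{k+i}}$ for $1\le i\le2k$, and consider the $k$ windows $[t_{2i-1},t_{2i}]$. They lie in $[s,T/2]$ and are more than $s\ge\ell$ apart.

For $i<l$, Lemma 4 shows that the ancestral lines of $u$ at times $t_i$ and $t_l$ merge with probability at most
$$(t_i+1)\frac{4s}{\sqrt{t_l-t_i}}\le\frac{16s}{t_i^2}\le\frac1{t_1}.$$
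So the $2k$ lines reach distinct nodes at time $0$, except with probability $2k^2/t_1\le100^{-k}$. When they do, the colors $X_u^{t_i}$ are independent fair bits.

Let $D$ be the number of windows, over all cascades, at whose two ends $u$ has different colors. Then
$$\mathbb Ee^{-D}\le\Big[\Big(\frac{1+e^{-1}}2\Big)^k+100^{-k}\Big]^N\le0.7^{Nk}.$$
So $D\ge Nk/4$, except with probability $0.9^{Nk}$.

Let $D'$ be the number of windows containing a surprise. By Lemma 6 and Azuma's inequality over the $Nk$ successive windows, $CD'\ge D-2\kappa Nk-Nk/8$, except with probability $e^{-cNk}$. Hence $D'\ge cNk$. Keep one surprise from each such window. ∎

*Proof of Proposition 3.* Let $T_0=\min\{T,\lfloor m/(200B)\rfloor\}$. The martingale $\mu\cdot X^t$ has mean $1/2$ and variance at most $(t+1)B/(4m)$. By Doob's inequality, it leaves $[1/4,3/4]$ before time $T_0$ with probability at most $1/50$. So with probability at least $0.96$, it stays in this interval in at least half of the cascades.

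Iterating (2) gives $\mathbb E[a_u^t\mid X^{t-r}]\ge\varphi(1/8)/B$ when $t\ge r$ and $\mu\cdot X^{t-r}\in[1/4,3/4]$. It also gives $\mathbb Ea_u^t\ge1/(4B)$ for $t<r$.

Concatenate the first $T_0$ rounds of all cascades. On the event above, the conditional means of $a_u^t$, given the history $r$ rounds earlier, sum to at least $cNT_0/B$. The deviations from these means are martingale differences along each residue class modulo $r$. Combine Azuma's exponential moment bounds for the $r$ classes by Hölder's inequality. This shows that $A_u\ge cNT_0/(2B)$, except with further probability $\exp(-cNT_0/(B^2r))$. A union bound over $u$ and parts 1 and 2 of Proposition 1 finish the proof. ∎

### 6.3 Proofs of Section 4

Let $Y,Y'$ be independent walks on $\mathcal G_i$, started on the same side of the bipartition. They are never adjacent, and their meeting time $\tau$ has finite mean.

We use the standard fact that the expected time to cross a bridge from one endpoint equals the sum of the degrees on that endpoint's side. In particular, from any node of a bush with $r$ nodes at $z$, the expected time to reach $z$ is at most $4r$. A *contact* of this bush is a time before $\tau$ at which one walk is at $z$ and the other is in the bush.

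**Lemma 7.** *Let $U$ be a bush with $r\ge2$ nodes at a node $z$ of degree 3, and suppose the walks do not both start in $U$. The expected number of contacts is at most $C\log r$. The expected time before $\tau$ with both walks in $U\cup\{z\}$ is at most $Cr\log r$.*

*Proof.* For $x,y\in U$, let $g(x,y)$ be the distance from $z$ to their deepest common ancestor. Set $g=0$ for all other pairs. Then $0\le g\le C\log r$. If only $x$ takes a step, the expected change of $g$ is
$$\mathbf 1\{y\in U\}\Big(\tfrac13\mathbf 1\{x=z\}-\tfrac1{d_y}\mathbf 1\{x=y\}\Big).$$
Split each joint step before $\tau$ into two single steps. By parity, the walks are at different nodes before each of them, so the negative term never appears. At a contact, move the walk at $z$ first. Thus $g(Y_t,Y'_t)$ is a submartingale up to $\tau$, and it gains at least $1/3$ in expectation at each contact. This proves the first claim.

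At any time before $\tau$ with both walks in $U\cup\{z\}$, consider the latest contact. The walk which was then in $U$ has not yet returned to $z$. Each contact therefore accounts for expected time at most $4r$. ∎

*Proof of Proposition 4.* We work in arm $i$. Let $\pi(x)$ be the spine node nearest to $x$. *Block $k$* is $\pi^{-1}(z_k)$, so block $0$ is the gadget. Let $\rho_k$ be the first time either walk is at $z_k$. Put $\sigma_k=\min\{\tau,\rho_k\}$ and $q_k=\mathbb P(\rho_k\le\tau)$. Write $\pi_t^-\le\pi_t^+$ for the two values $\pi(Y_t),\pi(Y'_t)$ in increasing order.

*Step 1: the gadget.* From any node on the side of $h$, a walk is at $h$ two steps later with probability at least $1/9$. From the other side, the same holds after three steps. So the expected time before $\tau$ with both walks in the gadget is at most $C$. The expected time to reach $h$ from inside the gadget is also at most $C$.

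*Step 2: potentials.* Let $\psi(x)$ be minus the expected time to reach $z_K$ from $x$. Then $P\psi-\psi=1$ on the arm, except at $z_K$. By the bridge formula, the increments $\delta_x=\psi(x+1)-\psi(x)$ along the spine satisfy
$$R_k\le\delta_x\le CR_k\qquad(z_k\le x<z_{k+1}).$$
For $1\le k\le K$, define
$$\psi_k(x)=\begin{cases}\psi(x)&\text{if }\pi(x)<z_k,\\ \psi(z_k)+\delta_{z_k-1}\,(\pi(x)-z_k)&\text{otherwise.}\end{cases}$$
Then $\psi_K=\psi$, and $P\psi_k-\psi_k=\mathbf 1\{\pi<z_k\}$ except at $z_K$. On block $j$ together with its spine neighbors, $\psi_k$ varies by at most $CR_j$. On the gadget itself, it varies by at most $C$.

Let $M^k_t=\psi_k(Y_t)-\psi_k(Y'_t)$, and let $\epsilon_t\in\{-1,0,1\}$ be the sign of $\pi(Y_t)-\pi(Y'_t)$. Then
$$\epsilon_{t+1}M^k_{t+1}-\epsilon_tM^k_t=\epsilon_t(M^k_{t+1}-M^k_t)+(\epsilon_{t+1}-\epsilon_t)M^k_{t+1}.$$
For $t<\sigma_K$, the first term on the right has conditional mean $-\mathbf 1\{\pi_t^-<z_k\le\pi_t^+\}$.

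The walks cannot swap across an edge. So the second term vanishes unless, at time $t$ or $t+1$, they are at distinct nodes of one block $j$, with one of them at $z_j$.

- For $j\ge1$, this is a contact, and the term is at most $CR_j$ in absolute value. By Lemma 7 applied at time $\rho_j$, the expected number of such contacts is at most $Cq_j\log R_j$.
- For $j=0$, the term is at most $C$ unless a walk leaves the gadget. Leaving has conditional probability $1/s$ and makes the term at most $Cs$. By Step 1, the expected total is at most $C$.

Only blocks $j<l$ contribute up to time $\sigma_l$. For all $1\le k,l\le K$, optional stopping therefore gives
$$\mathbb E[\epsilon_{\sigma_l}M^k_{\sigma_l}]+\mathbb E\,\#\{t<\sigma_l:\pi_t^-<z_k\le\pi_t^+\}\le F_l,\tag{7}$$
where, for a fixed absolute constant $C_3\ge1$,
$$F_l=C_3\Big(1+\sum_{1\le j<l}q_jR_j\log R_j\Big).$$
Write $M=M^K$, which is a martingale up to $\sigma_K$. At time $\sigma_l$, either the walks have met, or one is at $z_l$ and has the larger value of both $\pi$ and $\psi$. Hence (7) gives $\mathbb E|M_{\sigma_l}|\le F_l$.

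*Step 3: time on the paths.* Let $0\le k<l$. Suppose $t<\sigma_l$ and $z_k<\pi_t^+<z_{k+1}$. Then $|M_t|$ and $|M_{t+1}|$ are at most $a:=CR_k^2$. The outer walk is at a spine node of degree two, with increments of $\psi$ at least $R_k$ on both sides. So $M_{t+1}$ has conditional variance at least $R_k^2$.

Let $\chi(x)=x^2$ for $|x|\le a$, and $\chi(x)=2a|x|-a^2$ otherwise. This function is convex and at most $2a|x|$. The submartingale $\chi(M_t)$ gains at least $R_k^2$ in expectation at each time considered above. Hence
$$\mathbb E\,\#\{t<\sigma_l:z_k<\pi_t^+<z_{k+1}\}\le2aF_l/R_k^2\le CF_l.\tag{8}$$

*Step 4: closing the recursion.* If $\rho_{k+1}\le\tau$, then one walk has crossed from $z_k$ to $z_{k+1}$ by time $\sigma_{k+1}$. After first reaching the midpoint of this path, a walk moves distance $\lfloor R_k/2\rfloor$ within $R_k^{7/4}$ steps with probability at most $2\exp(-cR_k^{1/4})$. If neither walk does so, the count in (8) with $l=k+1$ is at least $R_k^{7/4}$. By Markov's inequality,
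$$q_{k+1}\le CF_{k+1}R_k^{-7/4}+4e^{-cR_k^{1/4}}\le CF_{k+1}R_k^{-7/4}.$$
Since $R_{k+1}\le2R_k^{3/2}$, we get $F_{k+2}\le F_{k+1}(1+CR_k^{-1/4}\log R_k)$ for $k\le K-2$. The sum $\sum_kR_k^{-1/4}\log R_k$ is bounded by an absolute constant. Therefore
$$F_K\le C,\qquad q_K\le CR^{-7/4}\le Cm^{-7/6}.\tag{9}$$

*Step 5: time inside the arm.* Fix $k<K$. We split the times $t<\sigma_K$ with $z_k\le\pi_t^+<z_{k+1}$ into three classes.

- If $\pi_t^+>z_k$, we use (8).
- If $\pi_t^-<z_k=\pi_t^+$, we use (7) with $l=K$. Its first term is nonnegative, because $z_K$ maximizes $\psi_k$.
- If both walks are in block $k$, we use Step 1 for $k=0$. For $k\ge1$, Lemma 7 gives expected time at most $Cq_kR_k\log R_k\le CF_K$.

By (9), each class has expected size at most $C$. An index $k\ge2$ contributes before time $T$ only if $s^{(3/2)^{k-2}}\le R_{k-1}\le\min\{T,m\}$. There are at most $CL$ such indices. Hence $\mathbb E\min\{\sigma_K,T\}\le CL$.

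*Step 6: time after $\sigma_K$.* Let $U$ be the bush at $o$, and let $H(x)$ be the expected time to reach $o$ from $x$. The bridge formula gives $\max H\le Cm^{4/3}$ and $H(z_K)\le Cm$.

Restart the walks at nodes $x,y\notin U$ on the same side. Let $\tau'$ be their meeting time, and let $n_o$ be their expected total number of visits to $o$ before $\tau'$. Since $PH-H=-1+\frac{2|E|}3\mathbf 1_{\{o\}}$, optional stopping gives
$$n_o\le C(\mathbb E\tau'+m^{4/3})/m.$$
The function $H\mathbf 1_{V\setminus U}$ has drift $0$ on $U$, at most $Cm^{3/4}$ at $o$, and $-1$ elsewhere. So the expected time before $\tau'$ with some walk outside $U$ is at most $H(x)+H(y)+Cm^{3/4}n_o$. Lemma 7 bounds the remaining time. Thus
$$\mathbb E\tau'\le H(x)+H(y)+Cm^{-1/4}(\mathbb E\tau'+m^{4/3})+Cm\log m.$$
For large $m$, this gives $\mathbb E\tau'\le2(H(x)+H(y))+Cm^{13/12}$.

If $\sigma_K<\tau$, the positions at time $\sigma_K$ satisfy $H(x)+H(y)=|M_{\sigma_K}|+2H(z_K)$. By (9),
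$$\mathbb E(\tau-\sigma_K)\le2F_K+Cq_Km^{13/12}\le C.$$
Together with Step 5, this proves the proposition. ∎

*Proof of Lemma 3.* Only the updates of $u$ and $v$ in gadget $i$ differ between the two graphs. By the chain rule, the divergence is the expected sum, under $\mathbb P_i$, of the divergences of these updates. We treat $u$. The argument for $v$ is the same with $u,v$ exchanged and $\alpha,\beta$ exchanged.

*One round.* Suppose that $k$ of the nodes $\alpha_l$ have the color of $v$ at time $t$. Then $u$ takes this color with probability $k/n$ in $\mathcal G_i$, and $(k+1)/(n+1)$ in $\mathcal G_*$. The divergence $\Delta_t$ of this update is at most the $\chi^2$-divergence, so
$$\Delta_t\le\frac{n-k}{n^2(k+1)}\le\frac{\mathbf 1\{k<n\}}{n(k+1)}.$$
Recall that $\mathbb E[1/(1+\mathrm{Bin}(r,p))]\le1/((r+1)p)$. For a uniform initial coloring this gives $\mathbb E\Delta_0\le2/n^2$. For any initial coloring, $\Delta_0\le1/n$.

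For $t\ge1$, condition on $X^{t-1}$. If $r$ of the nodes $\beta_l$ have a given color, then $v$ takes it with probability $r/n$. Independently, each of the $r$ corresponding nodes $\alpha_l$ copies it with probability at least $1/3$. Summing over the two colors gives $\mathbb E[\Delta_t\mid X^{t-1}]\le6/n^2$.

Call a side of the gadget *mixed* if it carries both colors. If neither side is mixed at time $t-1$, then $\Delta_t=0$. Hence
$$\sum_{1\le t<T}\mathbb E\Delta_t\le\frac6{n^2}\sum_{t<T}\mathbb P_i(\text{some side is mixed at time }t).$$
The last sum is at most $T$. It remains to bound it by $CL\log s$.

*Time spent mixed.* For $r\ge1$, let $E_r$ be the event that at least one of the equalities
$$X_h^r=X_u^r=X_v^{r-1},\qquad X_v^r=X_u^{r-1}=X_h^{r-1}$$
fails. Let $E_0$ be the sure event. All neighbors of $u$ and $v$ lie in the gadget. So each of the four failures requires two ancestral lines, started on one side of the gadget, to stay apart for $r-1$ steps. Proposition 4 gives $\sum_{r<T}\mathbb P_i(E_r)\le CL$.

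Fix a side and a time $t$, and follow the ancestral lines of all its nodes, extending the random choices to negative times. Let $J\ge1$ be the number of steps until each line has visited a hub. A gadget node other than a hub has all its neighbors in the gadget, and chooses a hub with probability at least $1/2$. So $\mathbb P(J>j)\le n2^{-j}$ and $\mathbb EJ\le C\log s$.

If none of the events $E_{t-j}$ with $0\le j<\min\{J,t+1\}$ occurs, then $J\le t$, and all the lines first reach hubs of one common color. The side is then not mixed at time $t$. The event $\{J>j\}$ depends only on choices made after time $t-j$, so it is independent of $E_{t-j}$. Therefore
$$\sum_{t<T}\mathbb P_i(\text{the side is mixed at time }t)\le\sum_{t<T}\sum_{j\le t}\mathbb P(J>j)\,\mathbb P_i(E_{t-j})\le CL\log s.\qquad∎$$
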